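# Infinite Grades in Strategy Logic Reduce to Counting to Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graded Strategy Logic (GradedSL) can say that at least $g$ tuples of strategies satisfy a formula, where $g$ is finite or one of $\aleph_0,\aleph_1,2^{\aleph_0}$. We ask whether the infinite grades add expressive power to the finite ones, and prove that over finite concurrent game structures they do not. A polynomial-time translation, depending only on the formula and the set of agents, replaces every infinite grade by quantifiers of grades $1$ and $2$. Grade $2$ cannot be avoided, and the finite grades form a strict hierarchy. It follows that Strategy Logic with equality is strictly more expressive than GradedSL, contrary to a remark made when the logic was introduced. The proof rests on a criterion for uncountability of regular sets of trees that does not mention an automaton for the set. We also show that, when all agents share at least two actions and strategies are compared on all histories, the number of pure Nash equilibria is always $0$ or $2^{\aleph_0}$.

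## 1 Introduction

Strategy Logic (SL) [9] quantifies over the strategies of a multi-agent system. Aminof, Malvone, Murano and Rubin added quantifiers $\langle\!\langle\bar x\rangle\!\rangle^{\ge g}$ that count tuples of strategies, first for finite $g$ [1], and then also for $g\in\{\aleph_0,\aleph_1,2^{\aleph_0}\}$ [2, 3]. The two logics are called Graded$_{\mathbb N}$SL and GradedSL. Is the second really stronger than the first?

One would expect so. The logic has no equality, no set variables and no past operators, and it observes a strategy only through the plays that it produces. Indeed, the conclusion of [2] asserts, without proof, that even an equality predicate would be no substitute for the infinite grades.

We show that the opposite holds. Over finite concurrent game structures, with any fixed set of agents:

- Every infinite grade can be replaced by quantifiers of grades $1$ and $2$, in polynomial time (Theorem 4.1). So GradedSL and Graded$_{\mathbb N}$SL are equally expressive, and equally succinct up to a polynomial.
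- SL with equality of strategies is strictly more expressive than GradedSL. On structures with at least two actions, no two of which are interchangeable at any state, GradedSL collapses to SL (Theorem 4.2).
- Grade $2$ is needed in Theorem 4.1. Moreover, grade $k+1$ cannot be expressed using the grades up to $k$ together with the infinite ones (Theorem 4.3).

These results concern the full logic. The translation does not preserve the nested-goal fragment.

The proof has two parts. First, a regular set of labellings of a tree is uncountable exactly when it realises a simple pattern, which we call a *fork*. Realising a fork is an $\exists\forall\exists$ statement that tests membership in the set only once. Second, to write this statement we need to compare actions and to quantify over sets of histories. We extract both abilities from the formula being translated. If that formula is insensitive to strategies in some subtree, then counting is trivial. Otherwise its own subformulas can be used to tell any two sibling histories apart.

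**Related work.** The closest result is that of Bárány, Kaiser and Rabinovich [4], who eliminate the uncountability quantifier from monadic second-order logic (MSO) over finitely branching trees by the composition method. It extends work of Niwiński on regular tree languages [11] and of Kuske and Lohrey on infinite words [6]. In [2] it is used to model-check GradedSL, through a passage to MSO for which a non-elementary blow-up is reported. That passage yields an automaton for one given structure. It does not yield a formula of Strategy Logic valid for all structures.

The loose nodes in our Lemma 4.2, and its first case distinction, are automata-theoretic versions of the D-nodes and the antichain condition of [4]. That an uncountable definable family has size continuum is also from [4, 11]. The new part of the lemma is the fork criterion. It also gives a linear-size elimination for MSO on the binary tree.

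Laroussinie and Markey [7] simulate propositional quantifiers by strategy quantifiers in suitably constructed games. Pshenitsyn [12] defines equality of successor states by quantifying over strategies that could separate them, in structures satisfying an axiom that provides such strategies. Lemma 4.5 uses the same principle, but we must handle arbitrary structures. Section 3 uses the suspect players of Bouyer, Brenguier, Markey and Ummels [5]. The logic of [8], which counts strategies up to a semantic equivalence, is not considered here.

**Outline.** Section 2 recalls GradedSL. Section 3 illustrates its way of counting on solution concepts, and is not needed later. Section 4 proves the elimination theorem, its consequences and its optimality. Section 5 lists some open questions.

## 2 Graded Strategy Logic

We follow [2]. Fix finite non-empty sets $\mathrm{Ag}$ of agents and $\mathrm{AP}$ of atomic propositions, and write $\mathfrak c=2^{\aleph_0}$.

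### 2.1 Models

**Definition 2.1.** A *concurrent game structure* (CGS) consists of finite non-empty sets $\mathrm{Ac}$ of actions and $\mathrm{St}$ of states, an initial state, a labelling $\mathrm{St}\to2^{\mathrm{AP}}$, and a transition function $\mathrm{tr}$. The latter maps a state $s$ and a *decision* $d\in\mathrm{Ac}^{\mathrm{Ag}}$ to a state $\mathrm{tr}(s,d)$.

A *history* is a finite non-empty sequence of states that follows the transitions. The histories from a given state form a finitely branching tree $T$ without leaves. We call them *nodes*, and write $T_v$ for the subtree consisting of $v$ and its descendants. A decision taken at $v$ selects a child of $v$, and every child is selected by some decision. A *strategy* is a function $T\to\mathrm{Ac}$. Two strategies are different if they differ at some node.

### 2.2 Syntax

**Definition 2.2.** The formulas of GradedSL are given by
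$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid(\alpha,x)\varphi\mid\langle\!\langle\bar x\rangle\!\rangle^{\ge g}\varphi .$$
Here $p\in\mathrm{AP}$, $\alpha\in\mathrm{Ag}$, $\bar x$ is a non-empty tuple of distinct variables, and the *grade* $g$ is a positive integer or one of $\aleph_0,\aleph_1,\mathfrak c$.

We omit grade $0$ and empty tuples, which are trivial. Graded$_{\mathbb N}$SL is the fragment with finite grades, and SL is the fragment with grade $1$ only. We write $\langle\!\langle\bar x\rangle\!\rangle$ for $\langle\!\langle\bar x\rangle\!\rangle^{\ge1}$ and $[\![\bar x]\!]$ for its dual. The operators $\mathsf F,\mathsf G$ and the other connectives are the usual abbreviations.

### 2.3 Semantics

An *assignment* $\chi$ maps every variable and every agent to a strategy. The strategies of the agents determine a *play* $v=v_0,v_1,\dots$ from each node $v$.

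**Definition 2.3.** Atomic propositions are evaluated at the last state of a node, and Boolean connectives as usual. Further:

- $\chi,v\models\mathsf X\varphi$ iff $\chi,v_1\models\varphi$.
- $\chi,v\models\varphi\,\mathsf U\,\psi$ iff for some $i$ we have $\chi,v_i\models\psi$, and $\chi,v_j\models\varphi$ for all $j<i$.
- $\chi,v\models(\alpha,x)\varphi$ iff $\chi[\alpha\mapsto\chi(x)],v\models\varphi$.
- $\chi,v\models\langle\!\langle x_1,\dots,x_n\rangle\!\rangle^{\ge g}\varphi$ iff the *witness set* $\{\sigma:T_v\to\mathrm{Ac}^n\mid\chi[\bar x\mapsto\sigma],v\models\varphi\}$ has at least $g$ elements.

Truth at $v$ depends only on the restriction of $\chi$ to $T_v$. So the last clause makes sense, and any node can be treated as the root. Two formulas are *equivalent* if they agree in every CGS, at every node, under every assignment. A formula is *agent-closed* if each temporal operator lies in the scope of a binding for every agent. It is a *sentence* if it also has no free variables.

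Reserve variables $\bar w=(w_\alpha)_{\alpha\in\mathrm{Ag}}$, and let $\flat_w$ bind each $\alpha$ to $w_\alpha$. Put $\mathsf E\eta=\langle\!\langle\bar w\rangle\!\rangle\flat_w\eta$ and $\mathsf A\eta=\neg\mathsf E\neg\eta$. Every branch is a play. Hence these are the path quantifiers of CTL* whenever $\eta$ is a Boolean and temporal combination of agent-closed formulas in which $\bar w$ is not free. We use them only in this way.

## 3 Illustrating the grades: numbers of solutions

The main application in [1, 2, 3] is uniqueness of solutions. A single subtree in which behaviour is irrelevant turns one solution into continuum many. For two standard solution concepts such a subtree always exists.

Give each agent an arbitrary real payoff function on plays. A profile of strategies is a *Nash equilibrium* (NE) if no agent gains by changing its strategy alone. A strategy of an agent is *winning* for a set of plays if all its outcomes, against all strategies of the others, lie in that set.

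**Proposition 3.1.** In a CGS with at least two actions, the number of NE is $0$ or $\mathfrak c$. So is the number of winning strategies of any agent for any set of plays.

*Proof.* Call a history or play *compatible* with some agents' strategies if each of its transitions is produced by a decision that agrees with them. The plays that agent $i$ can obtain by deviating from a profile $\sigma$ are exactly those compatible with the other agents' strategies $\sigma_{-i}$.

Let $\sigma$ be an NE with outcome $\pi$. If $T$ is the single branch $\pi$, every profile is an NE. Otherwise, let $\mathrm{Sus}(h)$ be the set of agents $i$ such that $h$ is compatible with $\sigma_{-i}$. This set can only shrink when $h$ is extended. Choose $h$ off $\pi$ with $\mathrm{Sus}(h)$ minimal under inclusion. Then $\mathrm{Sus}$ is constant on $T_h$.

Let $\sigma'$ be any of the $\mathfrak c$ profiles that agree with $\sigma$ outside $T_h$. Its outcome is $\pi$. Consider a play $\pi'$ compatible with $\sigma'_{-i}$. If $\pi'$ avoids $h$, it is compatible with $\sigma_{-i}$. If it passes through $h$, then $i\in\mathrm{Sus}(h)$, so $i\in\mathrm{Sus}(h')$ for all $h'\in T_h$, and again $\pi'$ is compatible with $\sigma_{-i}$. In both cases $\pi'$ is no better for $i$ than $\pi$. So $\sigma'$ is an NE.

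Now take a winning strategy. If some history $h$ is incompatible with it, we may change it freely on $T_h$. If not, every play is one of its outcomes, and all strategies are winning. ∎

In this semantics, therefore, the sentence "there is a unique NE" holds exactly when $|\mathrm{Ac}|=1$, and "there are exactly two winning strategies" is unsatisfiable. The proof uses that every action is available to every agent at every history.

**Subgame-perfect equilibria.** These are the profiles that are NE after every history, and they can be unique. Take two agents, actions $0,1,2$, and states $s_0,s_1,s_2$. Agent $i$ receives $1$ if the play eventually stays in $s_i$, and $0$ otherwise. Write $j$ for the agent other than $i$.

- The play leaves $s_0$ only if both actions are non-zero. It then moves to $s_1$ if they are equal, and to $s_2$ if not.
- For $i\in\{1,2\}$, the play moves from $s_i$ to $s_j$ if only $i$ plays a non-zero action, and to $s_0$ if only $j$ does. Otherwise it stays.

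Always playing $0$ is subgame-perfect: a lone deviator cannot leave $s_0$, and from $s_i$ agent $j$ can only leave for $s_0$.

Conversely, consider any subgame-perfect equilibrium. At $s_i$, agent $i$ receives $1$, since it could copy the actions of $j$ forever. At $s_0$ the actions are not both non-zero, since the loser would switch to the other non-zero action. So both agents receive $0$ at $s_0$. Then both play $0$ there, since a non-zero action would let the opponent move to its own state. Finally, from $s_i$ the play must stay in $s_i$. The actions there are not both non-zero, since $j$ would gain by playing $0$. So the equilibrium is unique.

## 4 Eliminating the infinite grades

We first characterise uncountability of sets recognised by automata. We then show how SL can compare actions, and combine the two.

**Automata theory.** Let $T$ be a finitely branching tree without leaves, with a finite non-empty alphabet $\Sigma_v$ at each node. A *labelling* is an element of $\prod_v\Sigma_v$.

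An *automaton on $T$* has a finite state set $Q$, an initial state $q_I$, and priorities $\Omega:Q\to\mathbb N$. For each node $v$ it has a set $\Delta_v$ of transitions $(q,a,f)$, where $q\in Q$, $a\in\Sigma_v$, and $f$ maps the children of $v$ to $Q$. The sets $\Delta_v$ may depend on $v$ arbitrarily.

A *run* on a labelling assigns states to nodes in accordance with the transitions. It is *accepting* if on every branch the largest priority seen infinitely often is even. For a *configuration* $(v,q)$, let $L(v,q)$ be the set of labellings of $T_v$ that have an accepting run with state $q$ at $v$. Sets of the form $L(\mathrm{root},q_I)$ are *recognisable*.

**Lemma 4.1.** Every witness set of a Graded$_{\mathbb N}$SL formula is recognisable. So is its image under any family of maps $\mathrm{Ac}^n\to\Sigma_v$, applied node by node.

*Proof.* By [2, Lemma 4.1], for each formula, CGS and state there is an alternating parity tree automaton that accepts the history tree, labelled by an assignment, iff the formula holds under that assignment. By [10] it has an equivalent nondeterministic parity automaton. Build the last state of $v$, and the actions at $v$ of the strategies not being counted, into $\Delta_v$. For the image, replace the letter in each transition by its image. ∎

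### 4.1 From automata to forks

Let $B\subseteq T$ be a set of nodes, called *anchors*. The *successors* of an anchor $a$ are the minimal anchors among its proper descendants. Its *region* $R(a)$ is $T_a$ with the subtrees of its successors removed.

**Definition 4.1.** A *fork* is a triple $(B_0,B_1,\tau)$, where $\tau$ is a labelling and $B=B_0\cup B_1$ is a non-empty set of anchors. Every anchor must have a successor in $B_0$ and a successor in $B_1$, possibly the same one. Let $C\subseteq T$.

- A branch *obeys* $C$ if every anchor $a$ on it is followed by another, and the first such lies in $B_1$ if $a\in C$, and in $B_0$ if $a\notin C$.
- A labelling $\sigma$ *answers* $C$ if, for every anchor $a$ on a branch obeying $C$, the labellings $\sigma$ and $\tau$ agree on $R(a)$ iff $a\in C$.

A set $S$ of labellings *realises* the fork if every $C$ is answered by some $\sigma\in S$.

Only $C\cap B$ matters here. Informally, $C$ asks for one bit at each anchor, the bit decides which anchor comes next, and $\sigma$ must record all the bits asked for.

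**Lemma 4.2.** For a recognisable set $S$, the following are equivalent.

1. $S$ is uncountable.
2. For every $N$, the set $S$ realises a fork whose anchors all have depth at least $N$.
3. $S$ realises a fork.
4. $|S|=\mathfrak c$.

*Proof.* The implications $2\Rightarrow3$ and $4\Rightarrow1$ are trivial.

**$3\Rightarrow4$.** Fix a minimal anchor $a_0$, and for each anchor $a$ fix successors $f_0(a)\in B_0$ and $f_1(a)\in B_1$. For $\beta\in\{0,1\}^\omega$ put $a_{k+1}=f_{\beta_k}(a_k)$ and $C_\beta=\{a_k\mid\beta_k=1\}$. The branch through the $a_k$ contains no other anchors, so it obeys $C_\beta$. Let $\sigma_\beta\in S$ answer $C_\beta$. If $\beta$ and $\beta'$ first differ at $k$, they determine the same $a_k$, and exactly one of $\sigma_\beta,\sigma_{\beta'}$ agrees with $\tau$ on $R(a_k)$. So the $\sigma_\beta$ are distinct. There are at most $\mathfrak c$ labellings in all.

**$1\Rightarrow2$.** Fix an automaton for $S$. Let $v'$ be a proper descendant of $v$. A *step* from $(v,q)$ to $(v',q')$ is a labelling of $T_v\setminus T_{v'}$, together with an assignment of states to these nodes and to $v'$, such that:

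- $v$ receives $q$ and $v'$ receives $q'$;
- the transitions are respected at all nodes of $T_v\setminus T_{v'}$;
- the parity condition holds on all branches of $T_v$ that avoid $v'$.

The *priority* of the step is the largest priority on the path from $v$ to $v'$, excluding $v'$. Consecutive steps compose. An infinite sequence of consecutive steps from $(v,q)$ *generates* a labelling of $T_v$. This labelling lies in $L(v,q)$ if the largest step priority occurring infinitely often is even. A configuration is *reachable* if some step from $(\mathrm{root},q_I)$ ends in it.

**Claim.** There are an even $p$ and a set $Z$ of configurations, containing a reachable one, with the following property. From each element of $Z$ there are two steps of priority $p$, ending in $(v_0,q_0),(v_1,q_1)\in Z$, such that

(i) $v_0$ and $v_1$ have the same depth, and if $v_0=v_1$ then $q_0=q_1$;

(ii) the labellings of the two steps differ at a node outside $T_{v_0}\cup T_{v_1}$.

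To prove the claim, consider accepting runs $\rho$ from $(\mathrm{root},q_I)$. Call $v$ *loose* for $\rho$ if $|L(v,\rho(v))|\ge2$. Substitution in a subtree shows that ancestors of loose nodes are loose. Call a node *splitting* if it has at least two loose children.

**Case 1: some accepting run $\rho$ has infinitely many splitting nodes.** By König's lemma there is a branch $\pi$ such that $T_v$ contains a splitting node for every $v\in\pi$. If that splitting node is on $\pi$, it has a loose child off $\pi$. If it is not, the path to it leaves $\pi$ through a loose child. So infinitely many nodes of $\pi$ have a loose child off $\pi$.

Let $p$ be the largest priority seen infinitely often on $\pi$. Let $Z$ consist of the $(v,\rho(v))$ with $v$ a non-root node of $\pi$ beyond all larger priorities. Given such a $v$, follow $\pi$ to a node $v'$, passing both an occurrence of $p$ and a node with a loose child $c$ off $\pi$. The run $\rho$ and its labelling give one step to $(v',\rho(v'))$. For the second step, put on $T_c$ a different element of $L(c,\rho(c))$, with an accepting run. These steps satisfy (i) and (ii).

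**Case 2: every accepting run has finitely many splitting nodes.** Call a step *thin* if it goes from a node $v$ to a child of $v$, and every other child $c$ receives a state $q_c$ with $|L(c,q_c)|=1$. The labelling and the end of a thin step are determined by its transition at $v$ and the chosen child. So there are finitely many possibilities for them at each $v$.

For even $p$ and a configuration $z$, consider the infinite sequences of thin steps from $z$ whose priorities are all at most $p$, and infinitely often equal to $p$. Let $K_p(z)$ be the set of labellings that these sequences generate.

We first show that $K_p(z)$ is uncountable for some even $p$ and some reachable $z$. Let $\sigma\in S$ have accepting run $\rho$. Beyond the depth of its last splitting node, the loose nodes form finitely many disjoint chains. Choose a greater depth $D\ge1$ by which the finite chains have ended, and from which no infinite chain sees a priority above the largest one that it sees infinitely often. For each $v$ of depth $D$, the restriction of $\sigma$ to $T_v$ is then either the only element of $L(v,\rho(v))$, or lies in $K_p(v,\rho(v))$ for an even $p$. These finitely many restrictions, and the finitely many labels of depth less than $D$, determine $\sigma$. So if all $K_p(z)$ with $z$ reachable were countable, $S$ would be countable.

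Fix such a $p$, and let $Z=\{z\mid K_p(z)\text{ is uncountable}\}$. Let $z\in Z$. Suppose that one of the sequences defining $K_p(z)$ visits some $z'\notin Z$. Its labelling then consists of the labellings of finitely many thin steps, followed by an element of the countable set $K_p(z')$. Only countably many labellings arise in this way. Hence there are $|Q|+1$ distinct labellings generated by such sequences that stay in $Z$.

Choose a depth $D$ such that any two of these labellings differ at a depth less than $D$, and each of the sequences takes a step of priority $p$ before reaching depth $D$. Cutting the sequences at depth $D$ gives $|Q|+1$ steps of priority $p$ that end in $Z$. Any two of them satisfy (ii). Either two of them end at different nodes, or two end in the same configuration. That pair satisfies (i), and the claim is proved.

We now build the fork. By following steps from the claim, find a reachable $(a_0,q)\in Z$ with $a_0$ of depth at least $N$. Put $a_0$ in $B_0$ and attach the state $q$ to it. Recursively, for an anchor $a$ with its attached state, take the two steps $s^a_0,s^a_1$ given by the claim. Put the end node of $s^a_i$ in $B_i$, and attach the end state to it.

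By (i), each generation of anchors is an antichain, and each anchor receives exactly one state. The only successor of $a$ in $B_i$ is the end node of $s_i^a$. The regions are pairwise disjoint. Let $\tau$ be the labelling of $s_1^a$ on each $R(a)$, and arbitrary elsewhere.

Given $C$, let $\beta_k=1$ if $a_k\in C$ and $\beta_k=0$ otherwise, and let $a_{k+1}$ be the end node of $s^{a_k}_{\beta_k}$. The branch through the $a_k$ is the only one that obeys $C$ and contains an anchor. Let $\sigma$ be generated by a step from $(\mathrm{root},q_I)$ to $(a_0,q)$, followed by the steps $s^{a_k}_{\beta_k}$. The latter all have priority $p$, so $\sigma\in S$. On $R(a_k)$, the labelling $\sigma$ is that of $s^{a_k}_{\beta_k}$. By (ii), it agrees there with $\tau$ iff $\beta_k=1$. So $\sigma$ answers $C$. ∎

**Remark.** On the infinite binary tree, families of sets defined in MSO with parameters are recognisable, by Rabin's theorem [13]. Condition 3 is a fixed MSO context around one occurrence of the defining formula. So the uncountability quantifier can be eliminated from MSO on this tree with a linear increase in the number of symbols.

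### 4.2 From formulas to equality of actions

For a node $v$ with last state $s$, call two actions *interchangeable*, written $a\sim_v a'$, if
$$\mathrm{tr}(s,d[\alpha\mapsto a])=\mathrm{tr}(s,d[\alpha\mapsto a'])\qquad\text{for all decisions }d\text{ and agents }\alpha .$$
This is an equivalence relation. We extend it coordinatewise to tuples. For tuples of strategies, $\sigma\sim\sigma'$ means that $\sigma(v)\sim_v\sigma'(v)$ for all $v$.

**Lemma 4.3.** If $\chi(e)\sim\chi'(e)$ for every variable and agent $e$, then $\chi$ and $\chi'$ satisfy the same formulas at every node. In particular, witness sets are unions of $\sim$-classes.

*Proof.* Changing one agent's action at a time shows that the two assignments give the same play from each node. Now use induction on the formula. Bindings preserve the hypothesis. At a quantifier, the induction hypothesis shows that the two witness sets are equal. ∎

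From now on fix the formula $\Phi$ to be translated, and let $\psi$ range over its subformulas. All auxiliary variables, including $\bar w$, are chosen outside $\Phi$.

Obtain the SL formula $\psi^\circ$ from $\psi$ by lowering every grade to $1$ and replacing every variable by a fresh copy. Let $\bar z$ list the copies of all variables of $\Phi$, and one further variable $z_\alpha$ for each agent. Let $\flat_z$ bind each $\alpha$ to $z_\alpha$. Define the SL sentences
$$\mathit{open}_\psi=\langle\!\langle\bar z\rangle\!\rangle\flat_z\psi^\circ\ \wedge\ \langle\!\langle\bar z\rangle\!\rangle\flat_z\neg\psi^\circ,\qquad\qquad \mathit{inert}=\mathsf{AG}\bigwedge_\psi\neg\mathit{open}_\psi .$$
Thus $\mathit{open}_\psi$ holds at a node iff the truth of $\psi^\circ$ there depends on the assignment. A node is *inert* if it satisfies $\mathit{inert}$.

**Lemma 4.4.** Suppose that $|\mathrm{Ac}|\ge2$ and that $T$ has an inert node. Then every witness set at the root, for a subformula of $\Phi$, has size $0$ or $\mathfrak c$.

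*Proof.* Let $v$ be inert. First, at every node of $T_v$, each $\psi$ agrees with $\psi^\circ$ up to the renaming of variables, and so is independent of the assignment. This follows by induction on $\psi$, where only quantifiers need an argument. The formula under a quantifier is independent of the assignment, by induction. So its witness set has size $0$ or $\mathfrak c$, and the grade is irrelevant.

Second, if $\chi$ and $\chi'$ agree outside $T_v$, then each $\psi$ has the same truth value under both at every node $u$. We have just shown this for $u\in T_v$. For $u\notin T_v$ we again use induction on $\psi$.

Atoms, connectives and bindings are immediate, and at a quantifier the two witness sets are equal. For $\mathsf X$, both assignments select the same child. For $\psi_1\mathsf U\psi_2$, the two plays coincide unless and until they reach $v$. If they never do, the induction hypothesis suffices. If they do, the truth value at $u$ is determined by those of $\psi_1,\psi_2$ before $v$ and that of $\psi_1\mathsf U\psi_2$ at $v$. All of these agree.

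So a witness may be changed arbitrarily on the infinite set $T_v$. ∎

When there are no inert nodes, the subformulas of $\Phi$ serve as markers. Let $\flat_w^{\alpha,x}$ be $\flat_w$ with $\alpha$ bound to $x$ instead of $w_\alpha$. For $x,y$ outside $\bar w,\bar z$, define the agent-closed SL formulas
$$\mu_\psi=\flat_z\big(\neg\mathit{open}_\psi\ \mathsf U\ (\mathit{open}_\psi\wedge\psi^\circ)\big),$$
$$(x\approx y)\ =\ [\![\bar w,\bar z]\!]\bigwedge_{\alpha\in\mathrm{Ag}}\bigwedge_\psi\big(\flat_w^{\alpha,x}\mathsf X\mu_\psi\leftrightarrow\flat_w^{\alpha,y}\mathsf X\mu_\psi\big).$$

**Lemma 4.5.** If no child of $v$ is inert, then $\chi,v\models x\approx y$ iff $\chi(x)(v)\sim_v\chi(y)(v)$.

*Proof.* If the actions are interchangeable, the two bindings always select the same child. As $\mu_\psi$ is agent-closed, every equivalence in the conjunction holds.

Otherwise, choose $\alpha$ and $\bar w$ so that the two bindings select different children $c$ and $c'$. Since $c$ is not inert, some $\mathit{open}_\psi$ holds somewhere in $T_c$. Let $u$ be a minimal node of $T_c$ at which this $\mathit{open}_\psi$ holds. Choose the values of the $z_\alpha$ on the path from $c$ to $u$, excluding $u$, so that their play from $c$ reaches $u$.

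Then $\mu_\psi$ holds at $c$ iff $\flat_z\psi^\circ$ holds at $u$. By the choice of $\bar z$ on $T_u$ we can make this true or false. None of these choices affects $\mu_\psi$ at $c'$, since $T_c$ and $T_{c'}$ are disjoint. So one of the equivalences can be made to fail. ∎

### 4.3 From forks to logic

Write $\bar x\approx\bar y$ for $\bigwedge_i x_i\approx y_i$. The meanings stated in the next three paragraphs hold whenever $T$ has no inert node, by Lemma 4.5.

**Infinite classes.** With $\bar x'$ fresh, put
$$\mathit{dup}(\bar x)=\mathsf{EG}\,\langle\!\langle\bar x'\rangle\!\rangle^{\ge2}\mathsf{AG}(\bar x\approx\bar x').$$
Let $\bar x$ have value $\sigma$. The $\sim$-class of $\sigma$ is the product of the $\sim_v$-classes of the $\sigma(v)$. Let $M$ be the set of nodes at which this factor has at least two elements. The class is finite if $M$ is finite, and has size $\mathfrak c$ otherwise. The formula under $\mathsf{EG}$ holds at $v$ iff $T_v$ meets $M$. By König's lemma, $\mathit{dup}(\bar x)$ therefore holds at the root iff the class of $\sigma$ is infinite.

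**Sets of nodes.** Call $v$ *rich* if $\sim_v$ has at least two classes. A *set variable* $P$ is a pair $(y_P,y'_P)$ of strategy variables. As a formula, $P$ abbreviates $\neg(y_P\approx y'_P)$, and it *codes* the set of nodes where this formula holds. The sets that can be coded are exactly the sets of rich nodes.

**The two criteria.** Take a fresh tuple $\bar y$ as long as $\bar x$, and fresh set variables $B_0,B_1,C$. Put $e=(\bar x\approx\bar y)$ and $B=B_0\vee B_1$, and define
$$\begin{aligned}
\mathit{next}_i&=\mathsf X(\neg B\ \mathsf U\ B_i),\\
\mathit{obey}&=\mathsf G\big(B\to((C\wedge\mathit{next}_1)\vee(\neg C\wedge\mathit{next}_0))\big),\\
\mathit{agree}&=e\wedge\neg\mathsf{EX}\big(\neg B\ \mathsf U\ (\neg B\wedge\neg e)\big),\\[3pt]
\theta_{\aleph_0}&=(\mathsf{AF\,AG}\,\neg C)\to\big(\mathsf{AG}(C\to e)\wedge\mathsf{EF}\neg e\big),\\
\theta_{\aleph_1}=\theta_{\mathfrak c}&=\mathsf{EF}B\ \wedge\ \mathsf{AG}\big(B\to(\mathsf E\,\mathit{next}_0\wedge\mathsf E\,\mathit{next}_1)\big)\\
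&\qquad\wedge\ \mathsf A\big(\mathit{obey}\to\mathsf G(B\to(C\leftrightarrow\mathit{agree}))\big).
\end{aligned}$$
Regard the classes $[\bar x]$ and $[\bar y]$ as labellings over the alphabets $\Sigma_v=\mathrm{Ac}^n/{\sim_v}$.

By König's lemma, $\mathsf{AF\,AG}\neg C$ says that $C$ is finite. So $\theta_{\aleph_0}$ says that, if $C$ is finite, then $[\bar x]$ and $[\bar y]$ are different but agree on $C$.

At an anchor, $\mathit{agree}$ says that $[\bar x]$ and $[\bar y]$ agree on its region. So $\theta_{\mathfrak c}$ says that $(B_0,B_1,[\bar y])$ is a fork and that $[\bar x]$ answers $C$.

**Lemma 4.6.** Let $\langle\!\langle\bar x\rangle\!\rangle^{\ge g}\varphi$ be a subformula of $\Phi$ with $g$ infinite. Let $\varphi'$ be a Graded$_{\mathbb N}$SL formula equivalent to $\varphi$. Then $\langle\!\langle\bar x\rangle\!\rangle^{\ge g}\varphi$ is equivalent to
$$\big(\langle\!\langle\bar y\rangle\!\rangle^{\ge2}\mathsf{true}\big)\ \wedge\ \langle\!\langle\bar y,B_0,B_1\rangle\!\rangle\,[\![C]\!]\,\langle\!\langle\bar x\rangle\!\rangle\Big(\varphi'\wedge\big(\mathsf{EF}\,\mathit{inert}\vee\mathit{dup}(\bar x)\vee\theta_g\big)\Big).\tag{1}$$

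*Proof.* Fix a CGS and an assignment, and evaluate at the root. Let $S$ be the witness set of $\varphi$. In (1), the formula $\varphi'$ lies under no binding or temporal operator, and the added variables are fresh. So it holds exactly when the value of $\bar x$ lies in $S$.

If $|\mathrm{Ac}|=1$ or $S=\emptyset$, both formulas are false. Assume from now on that $|\mathrm{Ac}|\ge2$ and $S\ne\emptyset$. The first conjunct of (1) is then true.

If $T$ has an inert node, then $|S|=\mathfrak c$ by Lemma 4.4, and both formulas are true. So assume that there is none. If some member of $S$ has an infinite class, then $|S|=\mathfrak c$ by Lemma 4.3. That member satisfies $\mathit{dup}$, so again both formulas are true.

In the remaining case, $S$ is a union of finite classes. Let $\tilde S$ be the set of these classes. It is recognisable by Lemma 4.1 applied to $\varphi'$, and $|S|\ge g$ iff $|\tilde S|\ge g$. Only finitely many nodes are not rich, because each such node contributes a factor of size at least two to every class. Formula (1) now says:

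> There are a labelling $\tau$ and sets $B_0,B_1$ of rich nodes such that, for every set $C$ of rich nodes, some member of $\tilde S$ satisfies $\theta_g$, with $[\bar y]=\tau$.

**Case $g=\aleph_0$.** At nodes that are not rich, all labellings agree. So the statement says that there is a $\tau$ such that, on each finite set of nodes, $\tau$ agrees with some member of $\tilde S\setminus\{\tau\}$. That is, $\tilde S$ has an accumulation point in the compact Hausdorff space $\prod_v\Sigma_v$. This holds iff $\tilde S$ is infinite.

**Case $g\in\{\aleph_1,\mathfrak c\}$.** If the statement holds, then $(B_0,B_1,\tau)$ is a fork. All its anchors are rich, so every set of anchors is answered by a member of $\tilde S$. Hence $|\tilde S|=\mathfrak c$ by Lemma 4.2. Conversely, if $\tilde S$ is uncountable, Lemma 4.2 gives a realised fork whose anchors are deeper than all the nodes that are not rich. This fork witnesses the statement. ∎

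**Theorem 4.1.** From a GradedSL formula $\Phi$ and the set $\mathrm{Ag}$ one can compute, in polynomial time, an equivalent formula in which every grade is $1$, $2$, or a finite grade of $\Phi$. Sentences are translated to sentences. For fixed $\mathrm{Ag}$, the result has $O(|\Phi|^3)$ symbols.

*Proof.* Apply Lemma 4.6 from the innermost quantifiers outwards. The formulas $\mathit{inert}$ and $x\approx y$ are always built from the original $\Phi$. They belong to SL, and for fixed $\mathrm{Ag}$ they have $O(|\Phi|^2)$ symbols.

Formula (1) contains $\varphi'$ exactly once, and adds no free variables or agents. For an $n$-tuple $\bar x$ it adds $O(n|\Phi|^2)$ symbols. The lengths of all quantified tuples sum to at most $|\Phi|$, which gives the bound. The dependence on $|\mathrm{Ag}|$ is also polynomial. ∎

### 4.4 Consequences and limits

Let SL[=] be SL with atomic formulas $x=y$, true at $v$ iff the two strategies agree on $T_v$. Call a CGS *reduced* if it has at least two actions, and no two distinct actions are interchangeable at any state. For example, a CGS with at least two actions whose states record the last decision is reduced.

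**Theorem 4.2.**

1. Every GradedSL formula is equivalent to an SL[=] formula. The translation takes polynomial time if finite grades are written in unary.
2. Some SL[=] sentence is equivalent to no GradedSL sentence.
3. Every GradedSL formula is equivalent, over the class of reduced CGSs, to an SL formula.

*Proof.* For item 1, apply Theorem 4.1, and then replace each $\langle\!\langle\bar x\rangle\!\rangle^{\ge k}\varphi$ with $k\ge2$ by
$$\langle\!\langle\bar y_1,\dots,\bar y_k\rangle\!\rangle\Big(\bigwedge_{i<j}\bar y_i\ne\bar y_j\ \wedge\ [\![\bar x]\!]\big((\textstyle\bigvee_i\bar x=\bar y_i)\to\varphi\big)\Big).\tag{2}$$

For item 2, take two one-state structures with the same label, one with two actions and one with three. By induction, every GradedSL formula has a single truth value in both, at all nodes and under all assignments. The quantifier case holds because every witness set has size $0$ or $\mathfrak c$. But the sentence
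$$\langle\!\langle x,y,z\rangle\!\rangle\big(x\ne y\wedge y\ne z\wedge x\ne z\wedge\mathsf{AX}(x=y\wedge y=z)\big)$$
holds iff there are at least three actions.

For item 3, treat the quantifiers of $\Phi$ from the inside out. In a reduced CGS all $\sim$-classes are singletons. For an infinite grade we may therefore delete from (1) the first conjunct and the disjunct $\mathit{dup}(\bar x)$. These are its only new uses of grade $2$. For a finite grade use
$$\big(\mathsf{EF}\,\mathit{inert}\wedge\langle\!\langle\bar x\rangle\!\rangle\varphi\big)\ \vee\ \big(\neg\mathsf{EF}\,\mathit{inert}\wedge\xi\big),$$
where $\xi$ is (2) with each $x=y$ replaced by $\mathsf{AG}(x\approx y)$. This is correct by Lemmas 4.4 and 4.5. ∎

Finally, neither grade $2$ nor the finite grades of $\Phi$ can be dropped from Theorem 4.1. Fix $p\in\mathrm{AP}$, let $\flat_x$ bind all agents to $x$, and put $\kappa=\mathsf{AG}\,\flat_x\mathsf Xp$.

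**Theorem 4.3.**

1. For infinite $g$, the sentence $\langle\!\langle x\rangle\!\rangle^{\ge g}\kappa$ is equivalent to no SL sentence.
2. For $k\ge1$, the sentence $\langle\!\langle x\rangle\!\rangle^{\ge k+1}\kappa$ is equivalent to no GradedSL sentence whose grades are all infinite or at most $k$.

*Proof.* For $1\le j<m$, let $\mathcal H(m,j)$ have actions $1,\dots,m$ and states $r,t,f$. The state $r$ is initial, and $p$ holds only at $t$. Only the action of one designated agent matters. From $r$, the actions up to $j$ lead to $t$ and the others to $f$. From $t$ and $f$, action $1$ leads to $t$ and the others to $f$.

A strategy satisfies $\kappa$ iff it plays an action at most $j$ at the root, and $1$ everywhere else. So $\kappa$ has exactly $j$ witnesses.

For item 1, replace each action of $\mathcal H(2,1)$ by two copies. The number of witnesses of $\kappa$ changes from $1$ to $\mathfrak c$. Forgetting which copy is used maps the new strategies onto the old ones and preserves plays. By induction, it preserves the truth of all SL formulas.

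For item 2, compare $\mathcal H(2k+1,k)$ and $\mathcal H(2k+1,k+1)$. The given sentence distinguishes them, and they have the same history tree. Say that a strategy of the first *matches* a strategy of the second if they agree off the root and their actions at the root lead to the same state.

We show by induction that matching assignments satisfy the same formulas with the permitted grades. Below the root the structures and assignments coincide, and from the root the plays are the same. So only a quantifier at the root needs an argument.

Group the tuples of strategies into blocks, according to their values off the root and the states to which their root actions lead. The blocks of the two structures correspond. Every block is finite with at least $k$ elements, since at least $k$ actions lead from $r$ to each of $t$ and $f$. By induction, two corresponding blocks either both consist of witnesses or both contain none. Hence the two witness sets are both empty, or both finite of size at least $k$, or of the same infinite size. No permitted grade separates them. ∎

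## 5 Conclusion

Over finite CGSs, the infinite grades of GradedSL are abbreviations of polynomial size, and equality of strategies subsumes all the grades. Among structures with at least two actions, the grades add power to SL only through interchangeable actions. Three questions remain.

1. Formula (1) is not nested-goal. Can the infinite grades be eliminated within the nested-goal fragment?
2. Our use of König's lemma and of compactness needs finitely many actions. Does Theorem 4.1 hold with countably many?
3. Proposition 3.1 suggests counting equilibria by their outcomes. Can quantifiers that count outcomes also be reduced to the finite grades of GradedSL?
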